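\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rsym}{R_{\mathrm{sym}}}
\newcommand{\Rst}{R_{\mathrm{st}}}

\begin{document}
\title{Stable Equilibria in Auctions with Contracts:\\ When Full Pass-Through Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the auction model of Bu et al.\ (2026), bidders sink hidden investments in quality, and the winner is paid $t$ per unit of realized quality. If many bidders play the symmetric equilibrium, the best $t$ is the auctioneer's own value $\omega$ for quality. We ask whether that equilibrium survives this contract. Call an equilibrium of the second-price auction \emph{stable} if it locally maximizes the potential of the game. We assume i.i.d.\ types with a continuous positive density on $[0,B]$, finitely many actions, linear contracts, no reserve price, pure strategies, and truthful second-price bids.

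For two actions and a nondecreasing log-concave density, we determine the large-market limit of all stable equilibria. In this limit, full pass-through $t=\omega$ is optimal if and only if $\omega$ is at most an explicit threshold. Above the threshold it can earn less than offering no contract, and for all large $\omega$ the optimal $t$ is an explicit constant.

For any numbers of actions and bidders, and without the shape condition, a large $t$ forces every stable equilibrium to have exactly one bidder who always takes the costliest action. As $\omega\to\infty$, full pass-through then loses $\Theta(\omega)$ relative to the largest possible surplus, whereas a fixed contract loses $O(1)$. Against the worst equilibrium, stable or not, the best reward factor in a large market is asymptotic to an explicit multiple of $\sqrt\omega$. In the first-price auction, by contrast, every equilibrium has the symmetric outcome.
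\end{abstract}

\section{Introduction}
A platform sells one ad slot. Each advertiser privately decides how much to spend on the quality of her ad, and the money is gone whether or not she wins. A unit of quality is worth $\omega$ to the platform, which encourages spending by promising the winner $t$ per unit. \citet{bu} introduced this model. They proved that, with many identically distributed bidders, revenue is maximized by \emph{full pass-through}, $t=\omega$.

Two equilibria appear in their analysis of the second-price auction. To prove existence, they maximize a potential function. To design the contract, they use the unique symmetric equilibrium. They also give a two-bidder example with an asymmetric equilibrium, but they do not examine whether the symmetric equilibrium maximizes the potential, even locally.

There is a reason to doubt that it does. Suppose one bidder invests slightly more often and another slightly less often. Each loses a little by moving away from her best response. However, their investments now collide less often, and this gain grows with the reward. A strong contract may therefore destabilize the equilibrium for which it was designed. This leads to three questions.
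\begin{enumerate}
\item Which equilibria are stable, in the sense of locally maximizing the potential?
\item Which reward factor is optimal when a stable equilibrium is played?
\item What can the auctioneer guarantee if she cannot predict the equilibrium?
\end{enumerate}

\subsection{Our Results}
We keep the model of \citet{bu}: pure strategies, linear contracts, no reserve price, and truthful bids in the second-price auction. Types are i.i.d.\ with a continuous positive density on $[0,B]$.

We first solve the large market with two actions, under a shape condition satisfied by every nondecreasing log-concave density. There are explicit numbers $t_-<t_+$ that separate three regimes for all stable equilibria (Theorem~\ref{thm:limit}). For $t\le t_-$, every bidder invests with vanishing probability, and the limiting revenue is the symmetric one. For $t_-<t<t_+$, exactly one bidder invests with non-vanishing probability. For $t\ge t_+$, her probability of investing tends to one. As a consequence, \emph{full pass-through is optimal if and only if $\omega\le t_-$, and the optimal reward factor equals $t_+$ for all large $\omega$} (Theorem~\ref{thm:optimal}).

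The effect can be large. In an example with uniform types, the symmetric analysis predicts a revenue of $36.4$ from full pass-through. Stable play yields $11$, which is below the $21.2$ earned with no contract. A reward one tenth as large earns $38$.

We then allow any number $m$ of actions and drop the shape condition. The \emph{loss} is the largest possible surplus minus the revenue. Once $t$ exceeds a constant independent of the number of bidders, every stable equilibrium has exactly one bidder who always takes the costliest action (Theorem~\ref{thm:leader}). A fixed contract then keeps the loss bounded in $\omega$.

An auctioneer who fears the worst equilibrium must balance two risks. A large reward overpays a dominant bidder, and a small reward lets symmetric bidders invest too little. With $n$ bidders, her best loss is $\Theta(\omega^{(n-1)/(2n-1)})$. In a large market it is of order $\sqrt\omega$, and we find the exact leading constants of both the loss and the reward factor (Theorem~\ref{thm:worst}).

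Finally, every equilibrium of the first-price auction has the symmetric outcome (Theorem~\ref{thm:fpa}). For that format, the conclusion of \citet{bu} holds without their restriction to symmetric play. Table~\ref{tab:summary} compares the cases.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Auction and equilibrium & Best $t$ & Loss at best $t$ & Loss at $t=\omega$\\
\midrule
Second price, symmetric \citep{bu} & $\omega$ & $\Theta(\ln\omega)$ & $\Theta(\ln\omega)$\\
Second price, any stable & $O(1)$ & $O(1)$ & $\Theta(\omega)$\\
Second price, worst & $\Theta(\sqrt\omega)$ & $\Theta(\sqrt\omega)$ & $\Theta(\omega)$\\
First price, any & $\omega$ & $\Theta(\ln\omega)$ & $\Theta(\ln\omega)$\\
\bottomrule
\end{tabular}
\caption{Linear contracts as $n\to\infty$ and then $\omega\to\infty$, with all other parameters fixed.}
\label{tab:summary}
\end{table}

\subsection{Related Work}
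\paragraph{Auctions with participation costs.}
With two actions, investing resembles entering an auction at a cost, as in \citet{samuelson}. Asymmetric equilibria are well known in that model. \citet{stegeman} shows that the second-price auction has an efficient equilibrium, which may be asymmetric. \citet{tan} prove that the cutoff equilibrium is unique for concave distribution functions, and that there are several for strictly convex ones. \citet{celik} show that the optimal auction can be asymmetric, and that its revenue can sometimes be obtained in an asymmetric equilibrium of an anonymous second-price auction.

These are the closest earlier results. Profiles with one low cutoff and a common high cutoff come from this literature, as does the use of log-concavity to limit the number of cutoffs. Our contribution is to show that stability forces a single dominant bidder when rewards are large, and to optimize the contract against all stable equilibria and against all equilibria.

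\paragraph{Endogenous valuations and favoritism.}
\citet{gershkov} derive optimal symmetric auctions with hidden investments and show that asymmetric ones can do better. \citet{aks24,aks26} characterize optimal mechanisms that discriminate among bidders to save duplicated costs. There the designer chooses the asymmetry and suggests the equilibrium. Here the rules are anonymous and she does not choose the equilibrium. \citet{quint} study symmetric equilibria when investments determine the distribution of types.

\paragraph{Equilibrium selection and uniqueness.}
Selection by the potential goes back to \citet{monderer}. Designing rewards against the worst equilibrium is familiar in team production \citep{winter}. Our first-price proof adapts the imitation argument that \citet{chawla} use for exogenous values.

\subsection{Structure of This Paper}
Sect.~\ref{sec:prelim} sets up the model. Sect.~\ref{sec:spa} derives a necessary condition for stability and solves the two-action case. Sect.~\ref{sec:m} treats $m$ actions, under stable and worst-case play. Sect.~\ref{sec:fpa} covers the first-price auction, and Sect.~\ref{sec:conclusion} lists open questions.

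\section{Preliminaries}\label{sec:prelim}
\paragraph{Bidders.}
There are $n\ge2$ bidders with independent private types in $[0,B]$. Each type has distribution function $D$ and a continuous density $d$, with $\underline d:=\min d>0$. After learning her type, a bidder chooses a bid and one of $m\ge2$ hidden actions. Action $j$ has sunk cost $c_j$ and expected quality $\mu_j$, and it gives type $\theta$ an expected value $\theta\nu_j$ for the slot. We assume
\[
0=c_1<\dots<c_m,\qquad 0\le\mu_1<\dots<\mu_m,\qquad 0<\nu_1<\dots<\nu_m,
\]
where $c_1=0$ is a normalization. Write $M=\mu_m-\mu_1$. A bidder \emph{invests} if her action is not $1$. In all asymptotic statements, $D$ and the actions are fixed.

\paragraph{Auction and contract.}
The highest bid wins, and ties are broken uniformly. The winner receives $t\ge0$ per unit of quality, so winning with action $j$ is worth
\[
w_j(\theta)=\theta\nu_j+t\mu_j .
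\]
The \emph{revenue} $R$ is the expected price plus $\omega-t$ times the winner's expected quality, where $\omega>0$. The \emph{loss} is $\ell=B\nu_m+\omega\mu_m-R$.

Until Sect.~\ref{sec:fpa}, the price is the second-highest bid. Following \citet{bu}, a bidder with action $j$ submits her dominant bid $w_j(\theta)$. If $j_1$ and $j_2$ are the actions of the winner and the runner-up, then
\begin{equation}\label{eq:loss}
\ell=\rho+\omega\,\E[\mu_m-\mu_{j_1}]+t\,\E[\mu_{j_1}-\mu_{j_2}]
\qquad\text{for some }\rho\in[0,B\nu_m].
\end{equation}

\subsection{Strategy, Potential, and Stability}
A strategy of bidder $i$ is an action rule $a_i:[0,B]\to\{1,\dots,m\}$. Let $F_i$ be the distribution function of her bid, which is continuous. Put $X_i=\prod_{k\ne i}F_k$ and $X_{12}=\prod_{k\ge3}F_k$. Her interim utility from action $j$ is
\[
U_i(j,\theta)=\int_0^{w_j(\theta)}X_i(y)\,dy-c_j .
\]
In an \emph{equilibrium}, $a_i(\theta)$ maximizes $U_i(\cdot,\theta)$ for every $i$ and $\theta$. The \emph{potential} is the expected highest bid minus the expected total cost:
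\[
\Phi=\int_0^\infty\Big(1-\prod_iF_i(y)\Big)dy-\sum_i\E\big[c_{a_i(\theta)}\big].
\]
We use the following facts. They are from Proposition~A.1 and Theorems~3.5, 4.1, B.2, B.3 and~D.1 of \citet{bu}, including their proofs.

\begin{theorem}[\citealp{bu}]\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] Every best response is a nondecreasing action rule.
\item[(b)] A unilateral deviation changes $\Phi$ and the deviator's ex-ante utility by the same amount. Some equilibrium maximizes $\Phi$ over all profiles of nondecreasing rules.
\item[(c)] Up to ties, there is a unique symmetric equilibrium. In it, type $\theta$ takes an action maximizing $D(\theta)^{n-1}w_j(\theta)-c_j$. As $n\to\infty$, its revenue tends to
\begin{equation}\label{eq:sym}
\Rsym(t)=\int_0^1\Big(B\nu_{J(\lambda)}+\omega\mu_{J(\lambda)}-\frac{c_{J(\lambda)}}{\lambda}\Big)d\lambda,
\end{equation}
where $J(\lambda)$ maximizes $\lambda w_j(B)-c_j$. The function $\Rsym$ is maximized at $t=\omega$.
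\item[(d)] For every $n$, the first-price auction has a symmetric equilibrium with the same revenue as the equilibrium in (c).
\end{enumerate}
\end{theorem}

At $t=\omega$, the loss given by \eqref{eq:sym} is $\int_0^1\min_j\{w_m(B)-w_j(B)+c_j/\lambda\}\,d\lambda$. The integrand equals $c_m/\lambda$ for $\lambda\ge c_m/(\omega(\mu_m-\mu_{m-1}))$, and it is $O(\omega)$ elsewhere. So this loss is $c_m\ln\omega+O(1)$.

\begin{definition}
An equilibrium is \emph{stable} if it is a local maximizer of $\Phi$ among profiles of nondecreasing rules, for the distance $\sum_i\Pr[a_i(\theta)\ne a_i'(\theta)]$.
\end{definition}

Stable equilibria exist by Theorem~\ref{thm:known}(b). To interpret the definition, let bidders revise their rules one at a time, never lowering their own ex-ante utility. Then $\Phi$ never decreases. Since $\Phi$ is continuous, an unstable equilibrium has arbitrarily close profiles from which no such process converges back to it. Stability is thus necessary for an equilibrium to attract all nearby play.

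In an equilibrium, bidder $i$ takes action $m$ above some threshold $\tau_i\in[0,B]$ and lower actions below it. Except in Lemma~\ref{lem:exchange} and Sect.~\ref{sec:fpa}, we label the bidders so that $\tau_1\le\dots\le\tau_n$, and write
\[
u_i=D(\tau_i),\qquad \kappa=\prod_{i\ge2}u_i .
\]
Thus $\kappa$ is the probability that no rival of bidder $1$ takes action $m$.

\section{Second-Price Auction: Stable Equilibria and Revenue Maximization}\label{sec:spa}
We first prove a necessary condition for stability that holds for all $m$. We then use it to find the limit of the stable equilibria, and the optimal contract, for $m=2$.

\subsection{Stability Analysis}
Say that a bidder \emph{switches} from $r$ to $s>r$ at $z\in(0,B)$ if she plays $r$ just below $z$ and $s$ just above it. Her bid then jumps over the interval $[w_r(z),w_s(z)]$. The next lemma limits the overlap between the jumps of two bidders.

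\begin{lemma}[Exchange Lemma]\label{lem:exchange}
In a stable equilibrium, take any two bidders and call them $1$ and $2$. Suppose bidder $i\in\{1,2\}$ switches from $r_i$ to $s_i$ at $z_i$, and let $I_i=[w_{r_i}(z_i),w_{s_i}(z_i)]$. Then
\[
2\int_{I_1\cap I_2}X_{12}(y)\,dy\le A_1+A_2,
\qquad
A_i:=\frac{\nu_{s_i}X_i(w_{s_i}(z_i))-\nu_{r_i}X_i(w_{r_i}(z_i))}{d(z_i)} .
\]
\end{lemma}
\begin{proof}
Move bidder $1$'s switch down and bidder $2$'s switch up, each across an interval $S_i$ of types with probability $\varepsilon$.

The function $U_i(s_i,\theta)-U_i(r_i,\theta)$ is continuously differentiable. It vanishes at $z_i$, where its derivative is $d(z_i)A_i$. By Theorem~\ref{thm:known}(b), bidder $i$'s move alone therefore changes $\Phi$ by $-A_i\varepsilon^2/2+o(\varepsilon^2)$.

Let $\delta_i$ be the change in $F_i$. Expanding the product in $\Phi$ shows that the joint move changes $\Phi$ by the sum of the two separate changes, minus $\int\delta_1\delta_2X_{12}$. We have $\delta_1\le0\le\delta_2$ and
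\[
|\delta_i(y)|=\Pr\big[\theta\in S_i,\ w_{r_i}(\theta)\le y<w_{s_i}(\theta)\big].
\]
Hence $|\delta_i|/\varepsilon$ is at most $1$, vanishes outside $[0,w_m(B)]$, and converges almost everywhere to the indicator of $I_i$. By dominated convergence, the total change is
\[
\varepsilon^2\Big(\int_{I_1\cap I_2}X_{12}-\frac{A_1+A_2}{2}\Big)+o(\varepsilon^2).
\]
Stability requires this to be nonpositive for small $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:unstable}
Suppose $d$ is nondecreasing and $t>0$. For all $n$ and $m$, the symmetric equilibrium is unstable whenever it has investment with positive probability.
\end{corollary}
\begin{proof}
Low types take action $1$, so all bidders switch from some $r$ to some $s$ at a common type $z$. On the common jump, every $F_i$ equals $D(z)$. The inequality of Lemma~\ref{lem:exchange} becomes
\[
t(\mu_s-\mu_r)\le(\nu_s-\nu_r)\Big(\frac{D(z)}{d(z)}-z\Big).
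\]
The left side is positive, whereas $D(z)\le z\,d(z)$.
\end{proof}

Instability alone need not affect the limiting revenue, since the stable equilibria might differ only slightly from the symmetric one. We now determine when it does.

\subsection{Stable Equilibria in Large Markets}
For the rest of this section, $m=2$ and $c=c_2$. Define
\[
h_t(\theta)=\theta\nu_2+tM-B\nu_1,\qquad
L(\theta)=\frac{\int_\theta^BD(z)\,dz}{1-D(\theta)},\qquad
H(\theta)=\max\{c,\nu_2L(\theta)\},
\]
with $L(B)=1/d(B)$ by continuity. Note that $h_t(\theta)=w_2(\theta)-w_1(B)$ is an investor's margin over the highest possible bid of a non-investor.

\begin{assumption}\label{ass:shape}
$D(\theta)/d(\theta)$ is strictly increasing, and $L(\theta)-\theta$ is strictly decreasing.
\end{assumption}

Every nondecreasing log-concave density qualifies, including the uniform one. Indeed, we have $D(\theta)/d(\theta)=\int_0^\theta \frac{d(\theta-s)}{d(\theta)}\,ds$, and log-concavity makes the positive integrand nondecreasing in $\theta$. Also, for a random type $Z$,
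\[
L(\theta)-\theta=\frac{B-\theta}{1-D(\theta)}-\E[Z\mid Z>\theta].
\]
The fraction is nonincreasing when $d$ is nondecreasing, and the conditional mean is strictly increasing.

Under Assumption~\ref{ass:shape}, $L$ is increasing, because it is the conditional mean of $D/d$ above $\theta$. Hence $H$ is nondecreasing. Moreover, $h_t-H$ is continuous and strictly increasing in $\theta$. Put
\[
t_-=\frac{\max\{c,\nu_2/d(B)\}-B(\nu_2-\nu_1)}{M},\qquad
t_+=\frac{\max\{c,\nu_2\int_0^BD\}+B\nu_1}{M}.
\]
These are the values of $t$ at which $h_t-H$ vanishes at $B$ and at $0$, respectively. So $t_-<t_+$, and $t_-$ may be negative. Define $\tau^*(t)$ and $\kappa^*(t)$ as follows.
\begin{itemize}
\item If $t\le t_-$, let $\tau^*=B$ and $\kappa^*=\min\{1,c/h_t(B)\}$.
\item If $t_-<t<t_+$, let $\tau^*\in(0,B)$ solve $h_t(\tau^*)=H(\tau^*)$, and let $\kappa^*=c/H(\tau^*)$.
\item If $t\ge t_+$, let $\tau^*=0$ and $\kappa^*=c/H(0)$.
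\end{itemize}
Both functions are continuous in $t$.

\begin{theorem}[Limit of Stable Equilibria]\label{thm:limit}
Let $m=2$, let Assumption~\ref{ass:shape} hold, and fix $t\ge0$. For each $n$, choose any stable equilibrium. As $n\to\infty$, we have $\tau_1\to\tau^*$, $\tau_2\to B$ and $\kappa\to\kappa^*$. The revenue tends to
\begin{equation}\label{eq:rev}
\Rst(t)=B\nu_1+\omega\mu_1+(1-\kappa^*)h_\omega(B)+c\ln\kappa^*+\kappa^*\big(1-D(\tau^*)\big)(\omega-t)M .
\end{equation}
\end{theorem}
\begin{proof}
Write $h=h_t$ and
\[
\phi_i(\theta)=U_i(2,\theta)-U_i(1,\theta)=\int_{w_1(\theta)}^{w_2(\theta)}X_i(y)\,dy-c .
\]
In equilibrium, $\phi_i(\tau_i)\ge0$ if $\tau_i<B$, and $\phi_i(\tau_i)\le0$ if $\tau_i>0$.

If $h(B)\le c$, then $t\le t_-$ and $\phi_i<0$ on $[0,B)$. Almost surely nobody invests, and the claims follow. So assume $h(B)>c$. Then $\tau_1<B$, since otherwise $\phi_1(B)=h(B)-c>0$. By compactness, it suffices to treat a subsequence along which $(\tau_1,\tau_2,\kappa)$ converges to some $(\bar\tau,\bar\sigma,\bar\kappa)$.

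\paragraph{The equilibrium conditions in the limit.}
Type $\theta$ bids at least $w_1(\theta)$, so $\int_0^{w_1(B)}X_i\le\nu_1\int_0^BD^{n-1}\to0$, uniformly in $i$. Also, $F_k(y)=u_k$ whenever $w_1(B)\le y\le w_2(\tau_k)$. Hence $\phi_1(\tau_1)=\kappa\max\{h(\tau_1),0\}-c+o(1)$, and
\begin{equation}\label{eq:first}
\bar\kappa\,h(\bar\tau)\ge c,\qquad\text{with equality if }\bar\tau>0 .
\end{equation}
In particular $\bar\kappa>0$, and $h(\tau_1)>0$ for large $n$. From $\kappa\le u_2$ we get $\bar\sigma>0$. From $\kappa\le u_n^{n-1}$ we get $\tau_n\to B$.

For $i\ge2$, the same calculation gives
\[
u_i\,\phi_i(\tau_i)=\kappa u_1h(\tau_1)+\nu_2\int_{\tau_1}^{\tau_i}D(z)\prod_{k\ge2}D(\max\{z,\tau_k\})\,dz-cu_i+o(1).
\]
The product is at least $\kappa$, with equality for $z\le\tau_2$. On $[\bar\tau,B]$ define
\[
\psi(\theta)=\bar\kappa\Big(D(\bar\tau)h(\bar\tau)+\nu_2\int_{\bar\tau}^\theta D(z)\,dz\Big)-cD(\theta).
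\]
Then
\begin{equation}\label{eq:psi}
\psi(\bar\tau)=0,\qquad \psi(B)\le0,\qquad \psi(\bar\sigma)\ge0\ \text{ if }\bar\kappa<1 .
\end{equation}
The first claim follows from \eqref{eq:first} and $D(0)=0$. The second comes from bidder $n$. The third comes from bidder $2$, because $\kappa<1$ implies $\tau_2<B$.

\paragraph{The stability condition.}
Suppose $0<\tau_1\le\tau_2<B$ and $n$ is large. The jumps of bidders $1$ and $2$ both contain $[w_1(B),w_2(\tau_1)]$, on which $X_{12}=\kappa/u_2$. Moreover, $X_1(w_2(\tau_1))=X_2(w_2(\tau_2))=\kappa$. Lemma~\ref{lem:exchange} yields
\begin{equation}\label{eq:stab}
h(\tau_1)\le\frac{\nu_2D(\tau_2)}{2}\Big(\frac1{d(\tau_1)}+\frac1{d(\tau_2)}\Big).
\end{equation}

\paragraph{At most one threshold stays away from $B$.}
Suppose $\bar\sigma<B$. Then $\bar\kappa\le D(\bar\sigma)<1$. As a function of $D(\theta)$, $\psi$ has derivative $\bar\kappa\nu_2D(\theta)/d(\theta)-c$, so it is strictly convex. By the first two claims in \eqref{eq:psi}, $\psi$ is negative on $(\bar\tau,B)$ and has a negative derivative at $\bar\tau$. The third claim then forces $\bar\tau=\bar\sigma$, which is positive. Using \eqref{eq:first},
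\[
\frac{\nu_2D(\bar\tau)}{d(\bar\tau)}<\frac c{\bar\kappa}=h(\bar\tau).
\]
This contradicts the limit of \eqref{eq:stab}. Hence $\bar\sigma=B$, and \eqref{eq:psi} becomes
\begin{equation}\label{eq:top}
\psi(B)\le0,\qquad\text{with equality if }\bar\kappa<1 .
\end{equation}

\paragraph{Identifying the limit.}
Suppose $\bar\tau=B$. Then \eqref{eq:first} gives $\bar\kappa=c/h(B)<1$, so \eqref{eq:stab} applies for large $n$. Its limit is $h(B)\le\nu_2/d(B)$. Thus $t\le t_-$ and $(\bar\tau,\bar\kappa)=(\tau^*,\kappa^*)$.

Suppose $\bar\tau<B$. Since $\psi(\bar\tau)=0$, we have $\psi(B)=(1-D(\bar\tau))(\bar\kappa\nu_2L(\bar\tau)-c)$. So \eqref{eq:top} says that $\bar\kappa=c/H(\bar\tau)$. Now \eqref{eq:first} reads $h(\bar\tau)\ge H(\bar\tau)$, with equality if $\bar\tau>0$. As $h-H$ is strictly increasing, $t>t_-$ and again $(\bar\tau,\bar\kappa)=(\tau^*,\kappa^*)$.

\paragraph{The revenue.}
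Let $N$ count the investors among bidders $2,\dots,n$. Each of these bidders invests with probability at most $1-u_2\to0$, so $N$ converges in law to a Poisson variable with mean $\Lambda=-\ln\kappa^*$. The types of these investors tend to $B$, and the second-highest of all types tends to $B$ in probability.

Up to an error that vanishes in expectation, the price minus $w_1(B)$ is therefore $h(B)$ if $N\ge2$. It is $h(\theta)$ if $N=1$ and bidder $1$ invests with type $\theta$, and it is $0$ otherwise. The winner is an investor whenever anyone invests. Hence $R-B\nu_1-\omega\mu_1$ tends to
\[
(1-\kappa^*)h(B)-\Lambda\kappa^*\Big(h(B)-\int_{\tau^*}^Bh\,dD\Big)+\big(1-\kappa^*D(\tau^*)\big)(\omega-t)M .
\]
Integration by parts gives $\kappa^*\big(h(B)-\int_{\tau^*}^Bh\,dD\big)=\psi(B)+c$, and $\Lambda\psi(B)=0$ by \eqref{eq:top}. Substituting these, together with $h(B)+(\omega-t)M=h_\omega(B)$, gives \eqref{eq:rev}.
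\end{proof}

\subsection{Optimal Contract Design}
For $t\le t_-$, formulas \eqref{eq:rev} and \eqref{eq:sym} agree. Beyond $t_-$, the dominant bidder changes the design problem.

\begin{theorem}[Optimal Contract under Stable Play]\label{thm:optimal}
Let $m=2$ and let Assumption~\ref{ass:shape} hold. The function $\Rst$ attains its maximum on $[0,\infty)$, and every maximizer is at most $t_+$. Moreover:
\begin{enumerate}
\item[(a)] If $\omega\le t_-$, then $t=\omega$ is optimal.
\item[(b)] If $\omega>t_-$, then every $t$ with $\max\{t_-,0\}<t<\omega$ is strictly better than every $t'\ge\omega$.
\item[(c)] For all sufficiently large $\omega$, the unique optimal reward factor is $t_+$.
\end{enumerate}
\end{theorem}

\paragraph{Why a larger reward stops helping.}
Below $t_-$, raising the reward weakly increases the expected number of investors, and competition among them returns the reward through the price. Above $t_-$, it makes bidder $1$ invest more often and her rivals weakly less often. At $t_+$ she always invests. Any further reward leaves quality unchanged, and she keeps it whenever no rival invests.

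\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The function $\Rst$ is continuous, and it is strictly decreasing on $[t_+,\infty)$. This proves the first sentence. Let $S(x)=(1-x)h_\omega(B)+c\ln x$, so that $\Rst(t)$ is a constant, plus $S(\kappa^*)$, plus the last term of \eqref{eq:rev}. On $(0,1]$, $S$ is strictly concave and maximized at $\min\{1,c/h_\omega(B)\}$.

(a) At $t=\omega$, $\kappa^*$ maximizes $S$. The last term of \eqref{eq:rev} is zero for $t\le t_-$ and negative for $t>t_-$.

(b) For $t>t_-$, $\kappa^*$ is nondecreasing in $t$ and satisfies $\kappa^*\ge c/H(B)>c/h_\omega(B)$. So $S(\kappa^*)$ is nonincreasing there. The last term of \eqref{eq:rev} is positive for $t_-<t<\omega$ and nonpositive for $t\ge\omega$.

(c) Collecting the terms that contain $\omega$ gives
\[
\Rst(t)=\omega\mu_2-\omega M\kappa^*D(\tau^*)+r(t),
\]
where $r(t)=B\nu_1+(1-\kappa^*)h_0(B)+c\ln\kappa^*-\kappa^*(1-D(\tau^*))tM$ does not depend on $\omega$. On $[0,t_+]$, we have $\kappa^*\ge c/H(B)$, and $r$ is bounded. On the part of this interval where $\tau^*\le B/2$, both $t$ and $\kappa^*$ are Lipschitz functions of $\tau^*$, because $H$ is Lipschitz on $[0,B/2]$. Hence $|r(t)-r(t_+)|\le C\tau^*(t)$ on $[0,t_+]$ for some constant $C$. It follows that
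\[
\Rst(t_+)-\Rst(t)\ge\Big(\frac{\omega Mc\,\underline d}{H(B)}-C\Big)\tau^*(t).
\]
For large $\omega$, this is positive for every $t\in[0,t_+)$.
\end{proof}

\begin{corollary}[Uniform Types]\label{cor:uniform}
Let $m=2$, let types be uniform on $[0,1]$, and let $c\le\nu_2/2$. Put $\zeta=(\omega M-\nu_1)/\nu_2$. Then $\Rst$ is maximized at
\[
t=\begin{cases}
\omega,&\zeta\le0,\\[2pt]
\big(\nu_1+\tfrac{\nu_2}{4}(5-\sqrt{25-8\zeta})\big)/M,&0\le\zeta\le2,\\[2pt]
\big(\nu_1+\tfrac{\nu_2}{2}\big)/M,&\zeta\ge2 .
\end{cases}
\]
\end{corollary}
\begin{proof}
Here $H(\theta)=\nu_2(1+\theta)/2$ and $t_-=\nu_1/M$, so the first case is Theorem~\ref{thm:optimal}(a). Let $\zeta>0$. For $t\le t_-$ we have $\kappa^*(t)\ge\kappa^*(t_-)>c/h_\omega(1)$, so no such $t$ beats $t_-$. On $[t_-,t_+]$, put $z=(tM-\nu_1)/\nu_2\in[0,\frac12]$. Then $\tau^*=1-2z$ and $\kappa^*=c/(\nu_2(1-z))$. Up to an additive constant,
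\[
\frac{\Rst}{c}=\frac{2z(\zeta-z)-1-\zeta}{1-z}-\ln(1-z).
\]
Its derivative in $z$ is $(\zeta-5z+2z^2)/(1-z)^2$. The claim follows because $5z-2z^2$ increases from $0$ to $2$ on $[0,\frac12]$.
\end{proof}

\paragraph{Full pass-through can be worse than no contract.}
Take uniform types on $[0,1]$, with $\mu_1=\nu_1=1$, $\mu_2=\nu_2=4$, $c=2$ and $\omega=10$. Then $t_-=1/3$ and $t_+=1$. The symmetric prediction for full pass-through is $\Rsym(10)=42-2\ln(33/2)\approx36.4$. Under stable play, \eqref{eq:rev} gives
\[
\Rst(10)=11,\qquad \Rst(0)=22-2\ln(3/2)\approx21.2,\qquad \Rst(1)=38 .
\]
By Corollary~\ref{cor:uniform}, $t=1$ is optimal with these actions for every $\omega\ge3$.

\section{Second-Price Auction: Extensions to $m$ Actions}\label{sec:m}
We now allow any $m\ge2$ and drop Assumption~\ref{ass:shape}. Put $\gamma=\mu_m-\mu_{m-1}$ and
\[
t_0=\frac{B\nu_{m-1}+\max\{c_m,\nu_m/\underline d\}}{\gamma},\qquad
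\kappa_0=\min\Big\{1,\frac{c_m}{B\nu_m}\Big\},\qquad
\kappa_\infty=\min\Big\{1,\frac{c_m}{\nu_m\int_0^BD}\Big\}.
\]
None of these depends on $n$ or $\omega$. For $t>t_0$, the interval $Y=[w_{m-1}(B),w_m(0)]$ separates the bids made with action $m$ from all other bids. Its length satisfies
\begin{equation}\label{eq:gap}
g:=t\gamma-B\nu_{m-1}>\max\{c_m,\nu_m/\underline d\}\ge\max\{c_m,B\nu_m\}.
\end{equation}
In this range of $t$, we have $F_i=u_i$ on $Y$ and $F_i(w_m(\theta))=D(\max\{\theta,\tau_i\})$. Integrating $X_1$ over $Y$ gives
\begin{equation}\label{eq:gain}
U_1(m,\theta)-U_1(j,\theta)\ge g\kappa-c_m\qquad\text{for all $\theta$ and all }j<m .
\end{equation}

\subsection{Stable Equilibria and Bounded Contracts}
An equilibrium has a \emph{leader} if $\tau_1=0$, that is, if bidder $1$ takes action $m$ at every positive type.

\begin{lemma}\label{lem:leader}
Let $t>t_0$.
\begin{enumerate}
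\item[(a)] Every equilibrium with a leader has $\kappa\ge\kappa_0$ and $\kappa Mt\le\ell\le B\nu_m+\kappa Mt$.
\item[(b)] As $n\to\infty$, we have $\kappa\le\kappa_\infty+o(1)$, uniformly over such equilibria.
\item[(c)] For every $n$ such an equilibrium exists, and these can be chosen so that $\kappa\to\kappa_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Against a leader, no action below $m$ ever wins. So a bidder $i\ge2$ uses only action $1$, with utility $0$, and action $m$, with utility
\begin{equation}\label{eq:follower}
U_i(m,\theta)=\nu_m\int_0^\theta D(z)\prod_{k\ne1,i}D(\max\{z,\tau_k\})\,dz-c_m .
\end{equation}

(a) If $\tau_2=B$, then $\kappa=1$. Otherwise $0\le U_2(m,\tau_2)\le B\nu_m\kappa-c_m$. In both cases $\kappa\ge\kappa_0$. The winner almost surely takes action $m$. The runner-up takes action $1$ with probability $\kappa$ and action $m$ otherwise. Now apply \eqref{eq:loss}.

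(b) Since $u_n^{n-1}\ge\kappa\ge\kappa_0$, the threshold $\tau_n$ is positive and tends to $B$ uniformly. The claim follows from $0\ge U_n(m,\tau_n)\ge\kappa\nu_m\int_0^{\tau_n}D-c_m$.

(c) Let bidder $1$ always take action $m$. Let the others take action $1$ up to a common threshold $\sigma$ and action $m$ above it. Choose $\sigma$ to solve $\nu_mD(\sigma)^{n-2}\int_0^\sigma D=c_m$, or set $\sigma=B$ if there is no solution. These are best responses, since \eqref{eq:follower} is increasing in $\theta$. The calculation in (a) gives $\kappa\ge\kappa_0$, so $g\kappa>c_m$ by \eqref{eq:gap}. By \eqref{eq:gain}, bidder $1$ is also best responding.

Whether a solution exists does not depend on $n$. If there is none, then $\kappa=1=\kappa_\infty$. Otherwise $\sigma\to B$, and $\kappa=c_mD(\sigma)/(\nu_m\int_0^\sigma D)\to\kappa_\infty$.
\end{proof}

\begin{theorem}[Stability Forces a Leader]\label{thm:leader}
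Let $t>t_0$. For all $n$ and $\omega$, every stable equilibrium has exactly one bidder who takes action $m$ at every positive type, and its loss satisfies
\[
\kappa_0Mt\le\ell\le B\nu_m+Mt .
\]
Consequently, every stable equilibrium under a reward factor above $(B\nu_m+2Mt_0)/(\kappa_0M)$ earns strictly less than every stable equilibrium under the reward factor $2t_0$.
\end{theorem}
\begin{proof}
Suppose $\tau_1>0$. Then \eqref{eq:gain} gives $\kappa\le c_m/g<1$, so $\tau_2<B$. Thus bidders $1$ and $2$ both switch to action $m$ at interior types, and both jumps contain $Y$.

Let $P=\prod_{k\ge3}u_k>0$. We have $X_{12}=P$ on $[w_{m-1}(B),w_m(\tau_2)]$, so $X_i(w_m(\tau_i))\le P$ for $i=1,2$. Lemma~\ref{lem:exchange} gives $2gP\le2\nu_mP/\underline d$, contradicting \eqref{eq:gap}.

Hence $\tau_1=0$. Lemma~\ref{lem:leader}(a) gives the bounds on $\ell$, and it gives $\tau_2>0$ because $\kappa>0$. The last claim follows by comparing the lower bound with the upper bound at $2t_0$.
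\end{proof}

Thus, however a stable equilibrium is selected, full pass-through loses $\Theta(\omega)$ as $\omega\to\infty$, and the fixed reward factor $2t_0$ loses $O(1)$. Both bounds are uniform in $n$.

\subsection{Optimal Contract against the Worst Equilibrium}
Let $\ell_n(t)$ be the supremum of the loss over all equilibria with $n$ bidders, stable or not. Let $\ell_\infty(t)=\limsup_n\ell_n(t)$.

\begin{theorem}[Square-Root Law]\label{thm:worst}
As $\omega\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For each fixed $n$, $\inf_{t\ge0}\ell_n(t)=\Theta\big(\omega^{(n-1)/(2n-1)}\big)$.
\item[(b)] We have $\inf_{t\ge0}\ell_\infty(t)=\sqrt{\kappa_\infty Mc_m\,\omega}+O(\ln\omega)$. A choice $t(\omega)$ attains this infimum within a factor $1+o(1)$ if and only if
\[
t(\omega)=(1+o(1))\,\hat t,\qquad\text{where }\ \hat t=\sqrt{\frac{c_m\,\omega}{\kappa_\infty M}} .
\]
\end{enumerate}
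\end{theorem}

\paragraph{Intermediate actions do not matter.}
The constants in (b) do not involve actions $2,\dots,m-1$. They depend on $D$ only through $\int_0^BD=B-\E[\theta]$. The proof does not classify the equilibria. It bounds all those without a leader at once, and shows that the symmetric equilibrium nearly attains the bound.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Implied constants below do not depend on $t$ or $\omega$. Put $b=B\nu_{m-1}/\gamma$ and $b'=B\nu_m/\gamma$.

\paragraph{Equilibria without a leader.}
Let $t>t_0$ and $\tau_1>0$. By \eqref{eq:gain}, $\kappa\le c_m/g<1$. We bound the two expectations in \eqref{eq:loss}.

If at least two bidders take action $m$, then $j_1=j_2$. Since $u_1\le u_k$, the probability that at most one does is
\[
\kappa+\sum_{k\ge2}(1-u_k)\frac{\kappa u_1}{u_k}\le\kappa\Big(1+\sum_{k\ge2}(1-u_k)\Big)\le\kappa\Big(1+\ln\frac1\kappa\Big).
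\]
The last expression is increasing in $\kappa\in(0,1]$, and $g=\Theta(t)$ for $t>t_0$. Hence, uniformly in $n$,
\begin{equation}\label{eq:rent}
t\,\E[\mu_{j_1}-\mu_{j_2}]\le O(\ln(2+t)).
\end{equation}

The winner fails to take action $m$ with probability $u_1\kappa$. Since $u_1^{n-1}\le\kappa$, we get
\begin{equation}\label{eq:q1}
\E[\mu_m-\mu_{j_1}]\le M(c_m/g)^{n/(n-1)} .
\end{equation}
For large markets we need a sharper constant. Let $i$ be a bidder whose bid at type $0$ is lowest. At that type she never wins, so $U_i(m,0)\le0$. Writing $b_{\max}$ for the highest bid,
\[
\E\big[\max\{w_m(0)-b_{\max},0\}\big]=\int_0^{w_m(0)}\prod_kF_k\le\int_0^{w_m(0)}X_i\le c_m .
\]
For $j<m$ and all $\theta$, we have $w_m(0)-w_j(\theta)\ge(t-b)(\mu_m-\mu_j)$. Therefore
\begin{equation}\label{eq:q2}
\E[\mu_m-\mu_{j_1}]\le\frac{c_m}{t-b}.
\end{equation}

\paragraph{The symmetric equilibrium.}
Here $j_1\ge j_2$, and every type with $D(\theta)^{n-1}w_m(B)<c_2$ takes action $1$. By \eqref{eq:loss}, for all $t\ge0$,
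\begin{equation}\label{eq:s1}
\ell_n(t)\ge\omega M\min\{1,c_2/w_m(B)\}^{n/(n-1)} .
\end{equation}
In particular, the loss is $\Omega(\omega)$ uniformly over $n$ and $t\le t_0$, so we may restrict attention to $t>t_0$.

The convex function $\lambda\mapsto\max_j\{\lambda w_j(B)-c_j\}$ has derivative $w_{J(\lambda)}(B)$ almost everywhere. It equals $0$ at $\lambda=0$, and by \eqref{eq:gap} it equals $w_m(B)-c_m$ at $\lambda=1$. Thus
\[
c_m=\int_0^1\big(w_m(B)-w_{J(\lambda)}(B)\big)d\lambda\le(t+b')\int_0^1(\mu_m-\mu_{J(\lambda)})\,d\lambda .
\]
By \eqref{eq:sym}, the limiting symmetric loss is at least $\omega$ times the last integral. Hence
\begin{equation}\label{eq:s2}
\ell_\infty(t)\ge\frac{c_m\omega}{t+b'} .
\end{equation}

\paragraph{Optimizing $t$.}
For fixed $n$ and $t>t_0$, Lemma~\ref{lem:leader}, \eqref{eq:rent}, \eqref{eq:q1} and \eqref{eq:s1} give
\[
\ell_n(t)=\Theta\big(t+\omega t^{-n/(n-1)}\big).
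\]
The two terms balance at $t=\omega^{(n-1)/(2n-1)}$, which proves (a).

For $t>t_0$, Lemma~\ref{lem:leader}, \eqref{eq:rent}, \eqref{eq:q2} and \eqref{eq:s2} give
\[
\max\Big\{\kappa_\infty Mt,\frac{c_m\omega}{t+b'}\Big\}\le\ell_\infty(t)\le\max\Big\{\kappa_\infty Mt,\frac{c_m\omega}{t-b}\Big\}+O(\ln(2+t)).
\]
The left side is at least $\kappa_\infty M\big(\hat t\max\{x,1/x\}-b'\big)$, where $x=(t+b')/\hat t$. At $t=\hat t+b$, the right side is $\kappa_\infty M\hat t+O(\ln\omega)$. This gives the value of the infimum. The same lower bound shows that $t/\hat t\to1$ is necessary for attaining it within a factor $1+o(1)$, and the upper bound shows that this is sufficient.
\end{proof}

\section{First-Price Auction}\label{sec:fpa}
In the first-price auction, a strategy consists of a measurable action rule $a_i$ and a measurable bid function $b_i\ge0$. In equilibrium, no type gains by changing her action, her bid, or both. We keep the notation $F_i$ and $X_i$, but these functions are no longer assumed continuous.

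\begin{theorem}[Unique Outcome under First Price]\label{thm:fpa}
Let $n,m\ge2$ and $t\ge0$. In every pure-strategy equilibrium of the first-price auction, almost every type $\theta$ of each bidder wins with probability $D(\theta)^{n-1}$ and takes the same action as in the symmetric second-price equilibrium. The revenue also equals that of the symmetric second-price equilibrium.
\end{theorem}
\begin{proof}
Let $x_i(\theta)$ and $V_i(\theta)$ be bidder $i$'s equilibrium winning probability and utility. Action $1$ with bid $0$ shows that $V_i\ge0$. The function $V_i$ is a maximum of affine functions with slopes in $[0,\nu_m]$. It is therefore nondecreasing and Lipschitz, with $V_i'=x_i\nu_{a_i}$ almost everywhere.

The action $a_i(\theta)$ attains $W(\theta,x):=\max_j\{xw_j(\theta)-c_j\}$ at $x=x_i(\theta)$. For $\theta>0$, $w_j(\theta)$ is strictly increasing in $j$, so any selection $j(\theta,x)$ of maximizers is nondecreasing in $x$. Consequently,
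\begin{equation}\label{eq:slope}
x\,\nu_{j(\theta,x)}\text{ is strictly increasing in }x .
\end{equation}
Integrating over $\theta$ shows that $W$ has strictly increasing differences. Adding the incentive constraints of two types then shows that $x_i$ is nondecreasing.

\paragraph{Types with positive utility.}
Suppose $V_k(\theta)>0$, and let $y=b_k(\theta)$. We claim that
\begin{equation}\label{eq:positive}
x_k(\theta)=X_k(y)\qquad\text{and}\qquad F_k(y)\ge D(\theta).
\end{equation}
This type has a positive margin $w_{a_k(\theta)}(\theta)-y$ and wins with positive probability. If she lost ties with positive probability, a slightly higher bid would be better. This gives the equality. If a lower type of bidder $k$ bid above $y$, then by monotonicity of $x_k$ she would win with the same positive probability at a higher price. This is not optimal, which gives the inequality.

\paragraph{All bidders have the same utility.}
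Suppose $V_k(\theta)>V_i(\theta)$, and let $y=b_k(\theta)$. Bidder $i$ can copy $k$'s action and bid just above $y$, so we must have $X_i(y)<X_k(y)$. Cancelling the common factors gives $F_i(y)>F_k(y)\ge D(\theta)$. Hence $\theta<B$, and some type $\theta'>\theta$ of bidder $i$ bids at most $y$. It follows that
\[
x_i(\theta)\le x_i(\theta')\le X_i(y)<x_k(\theta).
\]
By \eqref{eq:slope}, $V_k-V_i$ has a positive derivative at almost every point where it is positive. If it were positive anywhere, it would therefore be positive at $B$, which we have just excluded. So all $V_i$ equal one function $V$. By \eqref{eq:slope} again, all $x_i$ agree almost everywhere with one function $x$.

\paragraph{The highest type wins.}
We have $V(\theta)>0$ for every $\theta>0$. Otherwise $x$ would vanish almost everywhere on $[0,\theta]$, although somebody wins when all types lie in that interval.

Fix $\theta>0$ and choose $k$ with the largest $b_k(\theta)$. By \eqref{eq:positive},
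\[
x_k(\theta)=\prod_{i\ne k}F_i(b_k(\theta))\ge\prod_{i\ne k}F_i(b_i(\theta))\ge D(\theta)^{n-1}.
\]
So $x\ge D^{n-1}$ almost everywhere. Both sides integrate to $1/n$ against $D$, so they are equal almost everywhere.

The maximizer of $D(\theta)^{n-1}w_j(\theta)-c_j$ is unique except at finitely many types, which determines the actions. Monotonicity gives $x_i(0)=0$, so $V(0)=0$. The formula for $V'$ now determines $V$, and hence the expected payments. Thus all equilibria have the same revenue, and Theorem~\ref{thm:known}(d) identifies it.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
Once symmetric play is no longer assumed, the right linear contract depends on the auction format. Under first price, full pass-through maximizes the large-market revenue whichever pure equilibrium is played. Under second price and for large $\omega$, the reward should stay bounded if play is stable. It should grow like $\sqrt\omega$ in a large market if any equilibrium may be played. With the reward optimized, second price then beats first price in a large market by $c_m\ln\omega-O(1)$ under stable play, and trails it by $\Theta(\sqrt\omega)$ under worst-case play.

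Several questions remain. Our exact threshold for full pass-through needs two actions and Assumption~\ref{ass:shape}, and we have not classified the stable equilibria at moderate rewards without them. We have used a necessary condition for attraction, and have not shown that a particular learning process converges to a stable equilibrium. Finally, we have excluded reserve prices and nonlinear contracts. It would be interesting to know whether either can improve the order of the worst-case loss.

\end{document}
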